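# An exact localization criterion for the Instantaneous Normal Modes of a mean-field soft-sphere liquid

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study the Hessian of a liquid with pair potential $r^{-m}$, $m>d$, in the mean-field model of Cavagna, Giardina and Parisi, where the pair separations are independent. For the operator that describes the thermodynamic limit we determine the spectral type in every dimension, at every positive density and temperature. A stability criterion separates pure point from purely absolutely continuous spectrum, and there is no singular continuous spectrum. Eigenvalues of large modulus are localized. For $d\ge2$ an interval of negative eigenvalues is extended at every temperature. For $d=1$ the small positive eigenvalues are extended. Finally, we compute the localization edges in the limit of low temperature or high density.*

## 1. Introduction

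In this work we decide which Instantaneous Normal Modes (INM) are localized, and which are extended, in the mean-field liquid introduced by Cavagna, Giardina and Parisi [1].

The INM are the eigenvectors of the Hessian of the energy at an equilibrium configuration [2]. Those with negative eigenvalue are called unstable. Bembenek and Laird [3] proposed that the extended unstable modes disappear at a positive temperature, which would mark the onset of glassy behaviour. Later simulations of soft spheres found instead that most unstable modes remain extended below the mode-coupling temperature [4].

The model of [1] was designed to make such questions tractable. It keeps the equilibrium law of each pair and the translation invariance of the Hessian, and it treats different pairs as independent. This independence is exact under the annealed measure of the random-shift liquid of Mari and Kurchan [5]. In [1] the density of eigenvalues was computed for $d=1$, and numerical data suggested one localization edge in each tail. The authors left open the analytic determination of the edges, along the lines of [6], and the three dimensional case, where negative eigenvalues appear.

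We treat both questions in the thermodynamic limit. Theorem 1 is a necessary and sufficient criterion for localization. Theorem 2 shows that for $d\ge2$ the extended unstable modes never disappear, and that for $d=1$ the lowest modes are extended. Theorem 3 gives the edges at low temperature. For $d=3$ and $m=12$ they approach $-0.807$ and $2.807$ times the mean eigenvalue.

The underlying mechanism is the resonant delocalization of Aizenman and Warzel [7]. Their work and the other closest results are discussed in Section 7.

## 2. General procedure

Fix $d\ge1$, $m>d$, a density $\rho>0$ and an inverse temperature $\beta>0$, and let $V(r)=|r|^{-m}$. Let $r_{ij}$, $1\le i<j\le N$, be independent, with density proportional to $e^{-\beta V}$ on the centred cube of volume $N/\rho$. Put $J_{ij}=J_{ji}=\nabla^2V(r_{ij})$. The Hessian acts on $\mathbb R^d$-valued functions by
$$(\mathbf A\phi)(i)=\sum_{j\ne i}J_{ij}\,(\phi(i)-\phi(j)).\tag{1}$$

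We measure eigenvalues in units of $m(m+1)\beta^{-(m+2)/m}$. As $N\to\infty$, the couplings of one particle form a Poisson process of matrices $J=\theta K_u$ with intensity $q$, where
$$K_u=\frac{(m+2)uu^T-1}{m+1},\qquad q(dJ)=\Gamma\,e^{-\theta^b}\theta^{-1-\alpha}\,d\theta\,du .\tag{2}$$
Here $du$ is the uniform probability on the unit sphere, $\theta=\|J\|$, and
$$\alpha=\frac d{m+2}<1,\qquad b=\frac m{m+2},\qquad \Gamma=\frac{|S^{d-1}|}{m+2}\,\rho\beta^{d/m}.$$
The proofs work for any $b>0$, including the value $b=1$ used in [1].

The average of $K_u$ is a positive multiple of the identity, so the $K_u$ span the symmetric matrices. By compactness, for real symmetric $T$ and real $P,Q$,
$$\int(\operatorname{tr}TK_u)^2du\ge c\|T\|^2,\qquad \int\|PK_uQ\|\,du\ge c\|P\|\|Q\|.\tag{3}$$
For the second bound, test against top singular vectors of $P$ and $Q$.

**The limiting operator.** Consider the tree with root $o$ in which the edges from each vertex to its children carry an independent copy of this Poisson process. Let $H$ be the operator (1) on the tree. Its basic properties follow as in [8].

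First, $H$ is almost surely essentially self-adjoint on finitely supported functions. Order the children by decreasing $\theta$, and call the $i$-th edge open if $\theta>L/i$. The mean number of open children is at most $\sum_i(C(i/L)^\alpha)^i/i!$, which is less than $1$ for large $L$. The open clusters are then finite, and the off-diagonal entries of the closed edges form a bounded operator.

Let $G(z)$ be the root block of $(H-z)^{-1}$, and let $\nu$ be the measure with Stieltjes transform $\operatorname{tr}G$. The edges of $\mathbf A$ with $\theta\ge\delta$ form a marked Erdős–Rényi graph, which converges locally to the corresponding part of the tree. The other edges at a vertex have expected total norm $O(\delta^{1-\alpha})$. After coupling and relabelling, $\mathbf A\phi\to H\phi$ for finitely supported $\phi$. Convergence on a core implies strong resolvent convergence, so the spectral measure of $\mathbf A$ at one particle converges in law to $\nu$.

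By Mecke's formula for Poisson processes, an edge at the root separates two independent copies of the tree. By symmetry and induction, an almost sure property of the root holds at every vertex.

Put $\mathcal I=\mathbb R$ if $d\ge2$, and $\mathcal I=(0,\infty)$ if $d=1$. The spectrum of $H$ is the closure of $\mathcal I$. Indeed, nearly isolated edges give the approximate eigenvalues $2\theta$ and, if $d\ge2$, $-2\theta/(m+1)$. For $d=1$ we have $H\ge0$.

**The criterion.** By the Schur complement formula, $Y(z)=G(z)^{-1}$ satisfies
$$Y\overset{d}{=}-z+\sum_iS(J_i,Y_i),\qquad S(J,Y)=J-J(J+Y)^{-1}J=(J^{-1}+Y^{-1})^{-1},\tag{4}$$
where the $Y_i$ are independent copies of $Y$. A *real solution* at $\lambda$ is an $O(d)$-invariant law $\mu$ on invertible real symmetric matrices that solves (4) at $z=\lambda$, with an absolutely convergent series. We show below that one always exists.

A *chain* has sites $0,\dots,n$, potentials $U_0,\dots,U_n$ and couplings $J_1,\dots,J_n$. Let $g$ be the inverse of the matrix of the form
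$$\sum_k\phi_k\cdot U_k\phi_k+\sum_k(\phi_k-\phi_{k-1})\cdot J_k(\phi_k-\phi_{k-1}).$$
Write $\langle\cdot\rangle_n$ for integration against $\mu^{\otimes(n+1)}\otimes q^{\otimes n}$, and define
$$\Phi_n(s)=\langle\|g_{0n}\|^s\rangle_n,\qquad \Lambda(\mu)=\inf_{\alpha<s<1}\ \limsup_{n\to\infty}\Phi_n(s)^{1/n}.\tag{5}$$
Let $\mathcal L$ be the set of $\lambda\in\mathcal I$ at which some real solution has $\Lambda(\mu)\le1$, and let $\mathcal E=\mathcal I\setminus\mathcal L$.

**Theorem 1.** *For every $d\ge1$, $m>d$ and $\Gamma>0$, the set $\mathcal E$ is open, and almost surely:*

1. *the spectrum of $H$ is pure point in $\mathcal L$;*
2. *it is purely absolutely continuous in $\mathcal E$, where $\nu$ has an almost everywhere positive density.*

*In particular $H$ has no singular continuous spectrum. Moreover, let $(\lambda_a,\phi_a)$ be orthonormal eigenpairs of $\mathbf A$, and let $I\subset\mathcal E$ be a compact interval of positive length. Then*
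$$\lim_{N\to\infty}\frac1N\,\mathbb E\,\#\{a:\lambda_a\in I\}>0,\qquad \lim_{N\to\infty}\frac1N\,\mathbb E\sum_{\lambda_a\in I}\sum_i|\phi_a(i)|^4=0 .$$

The inner sum is the inverse participation ratio used in [1].

**Theorem 2.** *For every $\Gamma>0$ the set $\mathcal E$ is bounded. If $d\ge2$, it contains a neighbourhood of $0$. If $d=1$, it contains an interval $(0,\lambda_0)$.*

For a unit vector $e$, let $\omega^2=\int e\cdot Je\,q(dJ)$ be the mean eigenvalue, and put
$$\chi=\frac1{\omega^2}\int|Je|\,q(dJ)=\frac d{m+2-d}\int\sqrt{1+m(m+2)u_1^2}\;du .\tag{6}$$
Then $\chi=1$ for $d=1$ and $\chi>1$ for $d\ge2$. For $d=3$ and $m=12$ one finds $\chi\approx1.807$.

**Theorem 3.** *Fix $d$, $m>d$ and $\epsilon>0$. For all large $\Gamma$, a point $\lambda\in\mathcal I$ belongs to $\mathcal E$ if $|\lambda-\omega^2|\le(\chi-\epsilon)\omega^2$, and to $\mathcal L$ if $|\lambda-\omega^2|\ge(\chi+\epsilon)\omega^2$.*

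## 3. Our approach

This section proves Theorem 1. Unless stated otherwise, constants depend on the model but not on $\lambda$ or $\mu$. We put $s_0=(1+\alpha)/2$, and $\|B^{-1}\|=\infty$ for singular $B$. The letter $A$ denotes an arbitrary real symmetric matrix.

### 3.1 Smoothing by distant particles

The model has no independent random potential. The infinitely many weak couplings take its place.

**Lemma 1.** *Let $\Sigma=\sum_i(J_i^{-1}+Z_i)^{-1}$ be an absolutely convergent sum over a Poisson process of pairs $(J_i,Z_i)$, with $Z_i$ real symmetric. Let $M\ge1$, and suppose that the couplings of the points with $\|Z\|\le M$ have intensity between $q/4$ and $q$. Put $\delta=\epsilon_0/M$ and $\sigma^2=\Gamma\delta^{2-\alpha}$, and assume $\sigma\ge\delta$.*

*Let $X$ be the part of $\Sigma$ with $\|Z\|\le M$ and $\theta\le\delta$. Then $\hat X=(X-\mathbb EX)/\sigma$ has a continuous density bounded by $C_k(1+\|x\|)^{-k}$ for every $k$, and*
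$$\mathbb E\Big[(1+\|\hat X\|)^2\,\mathbf 1\{\|(A+\Sigma)^{-1}\|>t\}\,\Big|\,\Sigma-X\Big]\le\frac C{\sigma t}.\tag{7}$$
*For an independent copy $\Sigma'$, also $\mathbb P(\|(A+\Sigma\oplus\Sigma')^{-1}\|>t)\le C/\sigma t$. The constants, including the small number $\epsilon_0$, depend only on $d$ and $m$.*

*Proof.* The terms of $X$ satisfy $\|S-J\|\le2\epsilon_0\theta$. Let $a\le\delta$. By (3), the integral of $(\operatorname{tr}TS)^2$ over the terms with $\theta\le a$ is at least $c\Gamma\|T\|^2a^{2-\alpha}$. Take $a=\min(\delta,c\sigma/\|T\|)$ and use $1-\cos x\ge x^2/4$ for $|x|\le1$. Since $\Gamma\sigma^{-\alpha}=(\sigma/\delta)^{2-\alpha}\ge1$, we obtain
$$|\mathbb Ee^{i\operatorname{tr}T\hat X}|\le\exp\big(-c\min(\|T\|^2,\|T\|^\alpha)\big).$$
The jumps of $\hat X$ are bounded by $2$, and their intensity has bounded second moment. Each derivative of the logarithm of the characteristic function is therefore $O(1+\|T\|)$. Fourier inversion gives the density bound.

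Now fix $\Sigma-X$, which is independent of $X$. On each line parallel to the identity, the values of $\hat X$ with $\|(A+\Sigma)^{-1}\|>t$ have length at most $C/\sigma t$. Integrating the density bound over these lines proves (7). For $\Sigma\oplus\Sigma'$, use the direction $1\oplus1$. ∎

Since $M\sigma=\epsilon_0(\Gamma\delta^{-\alpha})^{1/2}$, there is $M_0\ge1$ such that $\sigma\ge\delta$ and $C/\sigma\le M/4$ for all $M\ge M_0$. For large $\Gamma$ we take $M_0=1$.

Given a real solution, let $M\ge M_0$ be minimal with $\mathbb P(\|Y^{-1}\|\le M)\ge1/2$. By (7) the same inequality holds with $M/2$, so $M=M_0$. Hence every real solution satisfies
$$\mathbb P(\|(A+Y)^{-1}\|>t)\le M_0/4t .\tag{8}$$
Write $\Sigma=Y+\lambda$ and $D=\sum_i\|S(J_i,Y_i)\|$. For $\alpha<s<1$,
$$\mathbb ED^s\le C_s,\qquad \mathbb E\big[(1+\|\Sigma\|)^s(1+\|(A+Y)^{-1}\|)^s\big]\le C_s,\tag{9}$$
with $C_s\le C(1-s)^{-2}$ for $s\ge s_0$. The first bound follows from $\|S\|^s\le\theta^s+\theta^{2s}\|(J+Y)^{-1}\|^s$. The second follows from the first, from (7), and from $1+\|\Sigma\|\le C(1+\|\Sigma-X\|)(1+\|\hat X\|)$.

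*Continuity.* The right side of (4) is weakly continuous on any family of laws for which $\sup_A\mathbb E\|(A+Y)^{-1}\|^{s_0}$ is bounded. Indeed, this bound passes to limits, the terms with $\theta<\delta$ have total $s_0$-moment $O(\delta^{s_0-\alpha})$, and only finitely many terms remain.

*Existence.* Consider the invariant laws satisfying (8) and $\mathbb E\|Y+\lambda\|^{s_0}\le C$, with $C$ large. They form a compact convex set, which contains the law of $\sum J_i-\lambda$. By the above, (4) maps this set continuously into itself. The Schauder–Tychonoff theorem gives a real solution at every $\lambda$.

*Complex $z$.* Let $H_n$ be the compression of $H$ to the vertices reached from $o$ by at most $n$ edges, all with $\theta\ge1/n$. It tends to $H$ in the strong resolvent sense. At real $\lambda$, Lemma 1 applies inductively from the leaves, with $M=M_0$ and with $Z=0$ for deleted children. So the corresponding matrix $Y^{(n)}(\lambda)$ satisfies (8).

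The function $(A+Y^{(n)}(z))^{-1}$ is rational, with simple real poles. By subharmonicity, the $s_0$-th power of its norm is at most the Poisson integral of its boundary values. Fatou's lemma gives
$$\mathbb E\|(A+Y(z))^{-1}\|^{s_0}\le C,\qquad\mathbb E\|Y(z)+z\|^{s_0}\le C\qquad(\operatorname{Im}z>0).\tag{10}$$

### 3.2 The imaginary part and the spectral type

Put $W=-\operatorname{Im}Y(z)>0$, and let $w(z)$ be a median of $\|W\|$. On the tree,
$$W=\operatorname{Im}z+\sum_it_i^*W_it_i,\qquad t_i=(J_i+Y_i)^{-1}J_i.\tag{11}$$

**Lemma 2.** *For $z$ in a bounded subset of the upper half-plane, $\|W\|/w(z)$ is tight, and $W\ge\tau w(z)$ with probability at least $1-C\exp(-c\tau^{-\alpha/2})$. The constants may depend on the subset.*

*Proof.* Let $\delta\le1/2$. A child with $\|Y_i\|\le L$ and $\theta\in[\delta,2\delta]$ has $\|t_i^*W_it_i\|\ge c_L\delta^2\|W_i\|$. This range of $\theta$ has $q$-mass at least $c\delta^{-\alpha}$.

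Suppose $\mathbb P(\|W\|>x)\ge p$. By (10), choose $L$ with $\mathbb P(\|Y\|>L)\le p/2$. Choose $\delta=\delta(p)$ so that the mean number of such children with $\|W_i\|>x$ is at least $1$. Then $\|W\|>c_L\delta^2x$ with probability above $1/2$. Hence $x\le C_pw(z)$, which is tightness.

Next choose $L$ with $\mathbb P(\|Y\|>L)\le1/4$. The children as above with $\|W_i\|\ge w(z)$ have mean number at least $c\delta^{-\alpha}$. Each contributes to (11) a real matrix that is at least $c\delta^2w(z)vv^T$, where by invariance $v$ is a uniform unit vector. Except with probability $de^{-c\delta^{-\alpha}}$, a fixed small cap around each coordinate vector contains such a $v$. Then $W\ge c\delta^2w(z)$. ∎

Define the disjoint Borel sets
$$\mathcal E'=\{\lambda\in\mathcal I:\liminf_{z\to\lambda}w(z)>0\},\qquad \mathcal L'=\{\lambda\in\mathcal I:W(\lambda+i\eta)=O(\eta)\text{ a.s. as }\eta\downarrow0\}.$$
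The set $\mathcal E'$ is open. We first prove Theorem 1 for these sets. Sections 3.5 and 3.6 identify them with $\mathcal E$ and $\mathcal L$.

*Absolutely continuous spectrum.* Let $I\subset\mathcal E'$ be a compact interval. Since $\|G\|\le\|W^{-1}\|$, Lemma 2 bounds $\mathbb E\|G(z)\|^2$ near $I$. Hence $\liminf_{\eta\downarrow0}\int_I\|G(\lambda+i\eta)\|^2d\lambda<\infty$ almost surely. By weak compactness in $L^2$, as in [9], $\nu$ is absolutely continuous in the interior of $I$. Its density is positive almost everywhere, because $\|(\operatorname{Im}G)^{-1}\|\le\|Y\|^2\|W^{-1}\|$ is tight.

*Finite $N$.* The first limit in Theorem 1 is $\mathbb E\nu(I)$. For the second, put $\nu_i=\sum_a|\phi_a(i)|^2\delta_{\lambda_a}$. Then $\sum_{\lambda_a\in I}|\phi_a(i)|^4$ is at most the $\nu_i\otimes\nu_i$-mass of the diagonal of $I^2$. This mass is a bounded upper semicontinuous function of $\nu_i$, and it vanishes at $\nu$.

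*Point spectrum.* We adapt the argument of Simon and Wolff [10]. Split the children of the root into two families by fair coins, and condition on one family with its subtrees. Lemma 1, applied to the other family, shows that the root Green function of $H_n$ satisfies $\mathbb P(|\operatorname{tr}G^{(n)}(\lambda)|>t)\le C/t$ conditionally. Its spectral measure is finitely supported, so for open intervals $I$,
$$2\nu^{(n)}(I)\le\liminf_{t\to\infty}t\,\big|\{\lambda\in I:|\operatorname{tr}G^{(n)}(\lambda)|>t\}\big| .$$
By Fatou's lemma, the conditional mean of $\nu$ has a bounded density.

The $\lambda\in\mathcal L'$ at which the fixed family contributes more than $O(\eta)$ to (11) form a Lebesgue null set determined by that family. This set is therefore $\nu$-null. The same holds for the other family, so $W(\lambda+i\eta)=O(\eta)$ for $\nu$-almost every $\lambda\in\mathcal L'$.

At such a point, the Schwarz–Pick bound $\|Y'(z)\|\le C\|W\|/\eta$ gives $Y(\lambda+i\eta)=Y_*+O(\eta)$ with $Y_*$ real. If $Y_*$ is invertible, then $\operatorname{Im}G\to0$, which happens only on a $\nu$-null set. Otherwise $\|G\|\ge c/\eta$, and $\lambda$ is an atom. Thus $\nu$ is pure point on $\mathcal L'$.

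Both conclusions pass from the root to all vertices, and hence to $H$.

### 3.3 Two estimates on chains

Let $\mu$ be a real solution. By Kolmogorov's theorem we can attach matrices $Y_x$ of law $\mu$ to the vertices so that (4) holds at each vertex, and the subtrees at depth $n$ are independent copies of the whole, independent of the couplings above them. For a child $y$ of $x$, with coupling $J_y$, set
$$\psi(o)=Y_o^{-1},\qquad\psi(y)=(J_y+Y_y)^{-1}J_y\,\psi(x)=Y_y^{-1}S_y\,\psi(x),\tag{12}$$
where $S_y=S(J_y,Y_y)$. Then $(H-\lambda)\psi=\delta_o$ pointwise.

The path $o=x_0,\dots,x_n=x$ defines a chain. Its potential $U_k$ is $-\lambda$ plus the contribution of the *side children* of $x_k$, meaning those off the path. Mecke's formula turns $\mathbb E\sum_{|x|=n}$ into $\langle\cdot\rangle_n$. With $J_0=0$, $Y_n=U_n$ and $Y_k=U_k+S(J_{k+1},Y_{k+1})$,
$$\psi(x)^T=g_{0n}=\gamma_0J_1\gamma_1\cdots J_n\gamma_n,\qquad\gamma_k=(J_k+Y_k)^{-1}.\tag{13}$$

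Let $\mathsf B$ be an event for the side children, of probability at most $1/L$. Call a site $k\ge1$ *bad* if $\theta_k>L$, or $\|\gamma_k\|>L$, or $\mathsf B$ occurs at $k$.

**Lemma 3.** *For $\alpha<s<1$ we have $\Phi_n(s)\le C_s^{n+1}$. For a large enough constant $L$, and any such $\mathsf B$,*
$$\big\langle(\|g_{n0}\|+\|U_ng_{n0}\|)^{s_0}\,\mathbf 1\{\text{at least }n/4\text{ sites are bad}\}\big\rangle_n\le C2^{-n}.$$

*Proof.* Since $U_n\gamma_n=1-J_n\gamma_n$, both norms are at most $\|\gamma_0\|\prod_{k\ge1}\theta_k(1+\theta_k)(1+\|\gamma_k\|)$. Integrate in the order $U_0,(U_1,J_1),(U_2,J_2),\dots$, as in the fractional moment method [11]. By (8), each step contributes at most a constant. By Hölder's inequality, a site required to be bad contributes at most $\epsilon(L)$, with $\epsilon(L)\to0$ as $L\to\infty$. Summing over sets of bad sites gives $2^nC^{n+1}\epsilon(L)^{n/4}$. ∎

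We fix this $L$. We always include in $\mathsf B$ the event $D>L'$, with $L'$ chosen by (9) so that this event has probability at most $1/2L$. Call $k\in\{1,\dots,n-1\}$ *quiet* if neither $k$ nor $k+1$ is bad. A chain with fewer than $n/4$ bad sites has at least $n/2-1$ quiet ones. At a quiet site,
$$\theta_k+\sum_{y\text{ child of }x_k}\|S_y\|\le L'':=2L+L'+L^3.\tag{14}$$

The second estimate concerns the ends of a chain. For $n\ge1$ put $g^\partial=(g_{jk})_{j,k\in\{0,n\}}$. Call the chain *good* if $g^\partial$, $U_0+\lambda$ and $U_n+\lambda$ have norm at most $M$.

**Lemma 4.** *For a large enough constant $M$, and $s_0\le s<1$,*
$$\Phi_n(s)\le C(1-s)^{-4}\langle\|g_{0n}\|^s\mathbf 1_{\rm good}\rangle_n .$$

*Proof.* Fix the couplings and the inner potentials. Then $g^\partial=(A+U_0\oplus U_n)^{-1}$ with $A$ fixed. By Lemma 1 and (9), the chain is good with conditional probability at least $1/2$.

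Let $\tilde g$ correspond to good values $\tilde U_0,\tilde U_n$, and $g'$ to $\tilde U_0,U_n$. Two resolvent identities give
$$g_{0n}=\big[1-g_{00}(U_0-\tilde U_0)\big]\,\tilde g_{0n}\,\big[1-(U_n-\tilde U_n)g'_{nn}\big].$$
Almost surely $g_{00}=(A'+U_0)^{-1}$ with $A'$ independent of $U_0$, and $g'_{nn}=(A''+U_n)^{-1}$ with $A''$ independent of $U_0$ and $U_n$. Integrate over $U_0$ and then over $U_n$, using (9). Then average over the good values. ∎

### 3.4 The density of a real solution

**Lemma 5.** *A real solution at $\lambda\in\mathcal I$ has a continuous density $p>0$, and $p(y')\le C_\mu\,p(y)$ whenever $\|y-y'\|\le2$.*

*Proof.* Let $\mathfrak n$ be the intensity of the terms $S(J_i,Y_i)$. The support $\mathcal S$ of the Poisson sum $\Sigma$ is the closed additive semigroup generated by $0$ and $\operatorname{supp}\mathfrak n$. Since $\operatorname{supp}\mathfrak n$ contains matrices $\theta K_u+O(\theta^2)$, the set $\mathcal S$ contains the convex cone generated by the $K_u$. This cone is
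$$\mathcal C=\{Z:\ Z+\operatorname{tr}Z/(m+2-d)\ge0\}.$$

Consequently $Y_\tau=a(1-uu^T)+\tau uu^T$ lies in $\operatorname{supp}\mu$ for large $a$ and small $|\tau|$. This is where we use $d\ge2$ or $\lambda>0$. Fix a small $\theta$. The matrix $S(\theta K_u,Y_\tau)$ has eigenvalue $\theta\tau/(\theta+\tau)$ on $u$, and is a constant scalar on $u^\perp$. Let $\tau\downarrow-\theta$ and sum over an orthonormal basis of vectors $u$. This shows that $\mathcal S$ contains arbitrarily large negative multiples of the identity. The identity is interior to $\mathcal C$, so $\mathcal S$ is the whole space.

The Poisson sum with half the intensity has the same support, and by Lemma 1 it has a bounded continuous density. That density is positive on a dense open set. Convolving it with itself gives $p>0$ everywhere.

Now use $S^{-1}=J^{-1}+Y^{-1}$ with $\theta\in[1,2]$. Since $p>0$, the intensity of $S^{-1}$ has density bounded below on $\{\|S^{-1}\|\le1/4\}$. Inversion has Jacobian $|\det S|^{-d-1}$. So this part of $\mathfrak n$ dominates the integrable density
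$$f_0(S)=c\,\|S\|^{-k}\,\mathbf 1\{\|S^{-1}\|\le1/4\},\qquad k=d(d+1).$$
Thus $Y$ is a sum of three independent terms: the matrix $X$ of Lemma 1, a compound Poisson matrix $X'$ with jump intensity $f_0$, and a remainder.

We claim that the density of $X+X'$ is comparable to $f(y)=(1+\|y\|)^{-k}$. The upper bound follows from Lemma 1, from $f*f\le Cf$ and from the exponential series. For the lower bound, given $y$, choose a scalar $t\in[5,6+10d]$ at distance at least $5$ from its eigenvalues. Integrating over the unit ball around $t$ gives $f_0*f_0(y)\ge cf(y)$, and convolution with the law of $X$ preserves this bound.

The desired inequality holds for $f$, and it is preserved by convolution with the law of the remainder. ∎

### 3.5 A vanishing imaginary part forces $\Lambda\le1$

**Proposition 6.** *If $\lambda\in\mathcal I\setminus\mathcal E'$, there is a real solution such that*
$$\langle\|g_{0n}\|^s\mathbf 1_{\rm good}\rangle_n\le C^{1+(1-s)n}\qquad(n\ge1,\ s_0\le s\le1),\tag{15}$$
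*with $C$ independent of $\lambda$. In particular, by Lemma 4, $\lambda\in\mathcal L$.*

*Proof.* It suffices to treat $s=1$. Hölder's inequality and Lemma 3 then give the other values. We join many good chains and tune one last coupling to a resonance. Such resonances cannot carry more than the whole imaginary part at the root.

*Step 1: a conservation law.* Take $z_j\to\lambda$ with $w(z_j)\to0$. By (10) and Lemma 2, along a subsequence $(Y(z_j),W(z_j)/w(z_j))$ converges in law to an invariant pair $(U,\hat W)$, with $U$ real and $\hat W$ positive definite. By continuity of (4), the law $\mu$ of $U$ is a real solution.

Iterating (11) gives $\operatorname{Im}G\ge\sum_{|x|=\ell}\psi(x)^*W_x\psi(x)$, with $\psi$ defined by (12) at $z_j$. For the chain of any one $x$ we have $\operatorname{Im}G=\sum_kg_{k0}^*(-\operatorname{Im}U_k)g_{k0}$. Take traces, divide, apply Mecke's formula and let $j\to\infty$. Fatou's lemma yields
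$$\left\langle\frac{\operatorname{tr}g_{0\ell}\hat W_\ell\,g_{\ell0}}{\sum_{k=0}^\ell\operatorname{tr}g_{0k}\hat W_k\,g_{k0}}\right\rangle_\ell\le1,\tag{16}$$
where the sites now carry independent copies of $(U,\hat W)$.

*Step 2: joining blocks.* Fix $n$ and a large $R$. A *block* is a good chain of length $n$ with $\|g\|\le R$ and all $\|\hat W_k\|\le R$. Put $B=\langle\|g_{0n}\|\mathbf 1_{\rm block}\rangle_n$. Join $j$ blocks by couplings with $\theta\in[\delta,3\delta]$, where $\delta$ is small in terms of $M,d,m$ only.

Let $g^0$ be the direct sum of the Green functions of the blocks, $\mathcal J$ the direct sum of the joining couplings, and $\nabla$ the difference operator across the joints. The joined chain has Green function
$$g^0-g^0\nabla^T(\mathcal J^{-1}+\nabla g^0\nabla^T)^{-1}\nabla g^0 .$$
Since $\|\nabla g^0\nabla^T\|\le2M$, the middle inverse has norm at most $6\delta$. So this Green function has norm at most $2R^2$, and its compression to the end sites has norm at most $2M$, for every $j$.

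Let $P_j$ be its entry between the first and last sites. Adding a block whose corresponding entry is $Q$ gives
$$P_{j+1}=P_j(J^{-1}+Z)^{-1}Q,\qquad\|Z\|\le3M,$$
where $Z$ is the sum of the two diagonal entries at the joint. The middle factor is $\theta K_u+O(\delta^2M)$. By (3), integration over $J$ gives at least $\kappa\|P_j\|\|Q\|$, with $\kappa>0$ independent of $n,R,\lambda$. The integral of $\|P_j\|$ over all joined chains is therefore at least $\kappa^{j-1}B^j$.

*Step 3: the resonance.* Attach one more site $\ell$, with data $(U,\hat W)$, by a coupling $J=\theta K_{u'}$ with $\theta\in[\delta,3\delta]$. Then
$$g_{0\ell}=P_j\,T_\theta\,(U+T_\theta)^{-1},\qquad T_\theta=(J^{-1}+Z)^{-1},\qquad\|Z\|\le2M .$$
Let $u$ be a unit vector with $|P_ju|=\|P_j\|$. Restrict $u'$ to a small cap around $u$, so that $\|T_\theta-\theta K_u\|\le\delta/10$. Require also
$$\|U-(1-uu^T)+2\delta uu^T\|\le\delta/10,\qquad\hat W\ge1/R .$$
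By Lemma 5 and invariance, for large $R$ this event has a positive probability that does not depend on $u$.

The lowest eigenvalue of $U+T_\theta$ is within $\delta/5$ of $\theta-2\delta$, so it vanishes somewhere in $[\delta,3\delta]$. It is $4$-Lipschitz in $\theta$. Its unit eigenvector $v$ is within $O(\delta)$ of $\pm u$, so $|P_jT_\theta v|\ge\delta\|P_j\|/2$. It follows that $\|g_{0\ell}\|\ge1$ on a set of $\theta$ of length at least $c\|P_j\|$.

On the joined blocks, the column $g_{\cdot0}$ is obtained by applying their Green function to $\delta_0-\delta_{\ell-1}Ug_{\ell0}$. Its norm is thus at most $CR^2(1+\|g_{\ell0}\|)$. When $\|g_{0\ell}\|\ge1$, the ratio in (16) is therefore bounded below, independently of $j$.

We conclude that $c\,(\kappa B)^j\le1$ for all $j$, with $c>0$ independent of $j$. Hence $B\le1/\kappa$. Letting $R\to\infty$ proves (15). ∎

### 3.6 The condition $\Lambda\le1$ implies localization

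**Proposition 7.** *$\mathcal L\subset\mathcal L'$.*

*Proof.* Let $\Lambda(\mu)\le1$. In this proof constants may depend on $\mu$. We show that $\psi\in\ell^2$. This is immediate if $\Lambda(\mu)<1$, and the purpose of the argument is to include equality.

Let $\mathcal F_n$ be generated by the couplings and the matrices $Y_x$ down to depth $n$. Given $\mathcal F_n$, the subtrees at depth $n$ are independent, each conditioned on the value $Y_x$ at its root.

Let $\mathcal R$ be a set of children, described by their couplings and subtrees, on which $\|S\|\le1$. Suppose that its intensity $|\mathcal R|$ is finite, and let $n_{\mathcal R}$ count the children of $x$ in $\mathcal R$. Mecke's formula and Lemma 5 give
$$\mathbb E[n_{\mathcal R}\mid Y_x=y]=\int_{\mathcal R}\frac{p(y-S)}{p(y)}\ge c|\mathcal R|,\qquad\mathbb E[n_{\mathcal R}(n_{\mathcal R}-1)\mid Y_x=y]\le C|\mathcal R|^2 .$$
By the Cauchy–Schwarz inequality,
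$$\mathbb P(n_{\mathcal R}\ge1\mid Y_x)\ge c\min(1,|\mathcal R|).\tag{17}$$
Fix a unit vector $e$ and put $v(x)=\psi(x)e$.

*Step 1: $\psi$ is almost surely bounded.* Suppose not. Then there are $M_1$ and $p_1>0$ with the following property. For every $T$ there is $n$ such that, with probability at least $p_1$, we have $\|Y_o^{-1}\|\le M_1$ and $\|\psi(x)\|>T$ for some $|x|\le n$.

Let $y$ be a child of $x$ whose subtree satisfies this event, and let $\psi^y$ be the function (12) of that subtree. For $x'$ in the subtree, $v(x')=\psi^y(x')S_yv(x)$. Take $\theta\in[\delta,2\delta]$ with $\delta$ small and fixed, so that $S_y=\theta K_u+O(\delta^2M_1)$. By (3), a set of directions $u$ of measure at least $c$ gives $|v(x')|\ge cT|v(x)|$ for some such $x'$.

By (17), given $\mathcal F_{|x|}$, the vertex $x$ has such a descendant within $n+1$ generations with probability at least $c$. These constants do not depend on $T$. Choose the first such descendant of least depth and repeat $j$ times. For large $T$ and all $s>\alpha$,
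$$\sum_{k\le j(n+1)}\Phi_k(s)\ge c_s\,\big(c\,(cT)^\alpha\big)^j\ge c_s2^j .$$
Thus $\Lambda(\mu)\ge2^{1/(n+1)}$, a contradiction.

*Step 2: a bounded $\psi$ is square summable.* Let $v$ be a unit vector, let $T\ge1$, and put $\delta=1/(32(m+1)T)$. Consider the children with $\theta\in[\delta,2\delta]$ for which $J+Y$ has one eigenvalue in $[8\delta^2,16\delta^2]$, with unit eigenvector $v'$ satisfying $|v'\cdot Jv|\ge|Jv|/2$, and has its other eigenvalues in $[1,2]$. These children have $\|S\|\le1$ and $|(J+Y)^{-1}Jv|\ge T$. Since $p>0$, their intensity is at least $c\delta^{2-\alpha}\ge cT^{-2}$.

Fix $R>0$. By (17), given $\mathcal F_n$, some vertex at depth $n+1$ has $|v|\ge R$ with probability at least
$$1-\exp\Big(-c\sum_{|x|=n}\min\big(1,|v(x)|^2/R^2\big)\Big).$$
By the conditional Borel–Cantelli lemma, these numbers are summable on the event $\sup|v|<R$. The sum over each single level is finite by Lemma 3. With Step 1, this gives $\psi\in\ell^2$ almost surely.

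By essential self-adjointness, the columns of $\psi$ lie in the domain of $H$, and $(H-\lambda)\psi=\delta_o$. The spectral theorem gives $\operatorname{Im}G(\lambda+i\eta)=O(\eta)$ and $G(\lambda+i\eta)\to Y_o^{-1}$. Hence $W=Y^*(\operatorname{Im}G)Y=O(\eta)$. ∎

We have shown $\mathcal I\setminus\mathcal E'\subset\mathcal L\subset\mathcal L'\subset\mathcal I\setminus\mathcal E'$. So $\mathcal L=\mathcal L'$ and $\mathcal E=\mathcal E'$, and Theorem 1 is proved.

## 4. The tails and the unstable modes

**The tails.** Let $|\lambda|\ge2L''$ and take any real solution. By (14), $\|\gamma_k\|\le2/|\lambda|$ at each quiet site. Sum over the possible sets of quiet sites, and integrate the other factors of (13) as in Lemma 3. This gives
$$\Phi_n(s_0)\le C2^{-n}+C^{n+1}(2/|\lambda|)^{s_0(n/2-1)} .$$
So $\Lambda(\mu)<1$ for large $|\lambda|$, and $\mathcal E$ is bounded in every dimension.

**The neighbourhood of zero.** For a real solution and a unit vector $e$, let $F(x)=Y_x\psi(x)e$. This is the force transmitted into the subtree of $x$ when a unit force acts on the root. We have $F(o)=e$, and $F(y)=S_y\psi(x)e$ for each child $y$ of $x$. Put
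$$r(x)=\sum_{y\text{ child of }x}|F(y)|\,\big/\,|F(x)| .$$
Let a random ray move from each vertex to a child $y$ with probability proportional to $|F(y)|$. It passes through $x=x_k$ with probability
$$\pi(x)=|F(x)|\Big/\prod_{i<k}r(x_i).\tag{18}$$

Now let $d\ge2$ and $\lambda=0$. By (4), force is conserved: $\sum_yF(y)=F(x)$. This expresses translation invariance, and it gives $r\ge1$. The transverse part of the couplings makes the inequality strict. To see this, define for a family of children
$$\xi=\min_{|v|=1}\Big(\sum_y|S_yv|-\Big|\sum_yS_yv\Big|\Big).$$
Almost surely, every open set of directions $u$ contains children with $\|Y^{-1}\|\le M_0$ and arbitrarily small $\theta$. Those with $u$ near $v$ have $S v\approx\theta v$. Those with $u$ nearly orthogonal to $v$ have $Sv\approx-\theta v/(m+1)$. So the expression in brackets is positive for each $v$, and by continuity $\xi>0$.

Choose $\xi_0>0$ with $\mathbb P(\xi<\xi_0)\le1/2L$, and include the event $\xi<\xi_0$ in $\mathsf B$. Adding a child cannot decrease $\xi$. By (14), every quiet site therefore has $r\ge1+\kappa$, where $\kappa=\xi_0/L''$.

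By Lemma 3 and $\pi\le|F|$, with probability tending to $1$ the paths of length $n$ with fewer than $n/4$ bad sites have $\pi$-measure at least $1/2$. On such a path let $x$ be the last quiet vertex. At least $n/2-2$ quiet vertices precede it, so
$$\pi(x)\le C\|\psi(x)\|(1+\kappa)^{-n/2}.$$
Summing over these vertices gives
$$\sum_{|x|\le n}\|\psi(x)\|\ge c\,(1+\kappa)^{n/2}.\tag{19}$$
Hence $\sum_{k\le n}\Phi_k(s)\ge c(1+\kappa)^{sn/2}$ for all $s<1$ and large $n$. Every real solution at $0$ thus has $\Lambda(\mu)\ge(1+\kappa)^{\alpha/2}>1$.

So $0\in\mathcal E$. Since $\mathcal E$ is open, Theorem 2 follows for $d\ge2$.

## 5. The one dimensional case

For $d=1$ all couplings are positive, and the gain comes from $\lambda$ itself. Suppose that a small $\lambda>0$ belongs to $\mathcal L$, and take the solution of Proposition 6. Put $n=\lceil\lambda^{-2}\rceil$ and $s=1-1/n$. By (15) and Lemma 4,
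$$\Phi_k(s)\le Cn^4\qquad(k\le n).\tag{20}$$

Here $r(x)=D_x/|Y_x|$, where $D_x=\sum_y|S_y|$ and $Y_x=\sum_yS_y-\lambda$. We always have $r\ge1-\lambda/|Y_x|$. If some child has $S_y\ge\lambda$, then $|Y_x|\le D_x-\lambda$, so $r\ge1+\lambda/D_x$. Call $x$ *loose* if it has no such child and $|Y_x|\le n$.

Loose vertices carry very little force. A child with $\theta\in[2\lambda,4\lambda]$ and $|Y^{-1}|\le M_0$ has $S\ge\lambda$. Toss a fair coin for each child. At a loose vertex no child of this kind gets heads, and the latter event has probability at most $e^{-c\lambda^{-\alpha}}$. Conditioned on it, the children still form a Poisson process that satisfies Lemma 1 and (9). The proof of Lemma 4, with the last potential conditioned in this way, gives together with (15)
$$\mathbb E\sum_{|x|\le n,\ x\text{ loose}}|F(x)|^s\le Cn^6e^{-c\lambda^{-\alpha}}.$$

Up to the first loose vertex of a path, the product in (18) is at least $(1-\lambda/n)^n\ge1/2$, so $\pi\le2|F|$. Combine this with the last bound and Lemma 3. With probability tending to $1$ as $\lambda\to0$, the paths of length $n$ with no loose vertex and fewer than $n/4$ bad sites have $\pi$-measure at least $1/2$.

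On these paths, a quiet vertex has $|Y_x|\le L''+1\le n$, so it has a child with $S_y\ge\lambda$. Therefore (19) holds with $\kappa=\lambda/L''$, and
$$\sum_{k\le n}\Phi_k(s)\ge ce^{c/\lambda}.$$
For small $\lambda$ this contradicts (20). Theorem 2 is proved.

In particular, the large inverse participation ratios seen in [1] at small $\lambda$ do not persist as $N\to\infty$ in any fixed compact subinterval of $(0,\lambda_0)$.

## 6. The low temperature case

We prove Theorem 3. Constants are now independent of $\Gamma$, and $o(1)$ refers to $\Gamma\to\infty$. We have $\omega^2\asymp\Gamma$, $M_0=1$ and $\sigma\asymp\Gamma^{1/2}$.

Take any real solution, put $\Delta=|\lambda-\omega^2|$, and fix $\zeta>0$ much smaller than $\epsilon$. Call an edge *strong* if $\theta>\Gamma^{1/8}$. The integral of $\theta^2$ over strong edges is smaller than any power of $1/\Gamma$. Call a potential $U=\Sigma-\lambda$ *atypical* if $\|\Sigma-\omega^2\|>\zeta\omega^2$.

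**Concentration.** Write $\Sigma=\sum J_i-\Xi$, where $\Xi=\sum J_i(J_i+Y_i)^{-1}J_i$. Put $p_*=\mathbb P(\|\Xi\|>\zeta\omega^2/4)+1/\Gamma$. Both $\sum J_i$ and $X$ have variance $O(\Gamma)$. In particular $U$ is atypical with probability at most $Cp_*$.

If $U$ is atypical, then either $\|X-\mathbb EX\|>\zeta\omega^2/4$, or $\|\Sigma-X+\mathbb EX-\omega^2\|>3\zeta\omega^2/4$. The first event is controlled by the weight in (7). The second depends only on $\Sigma-X$, and has probability at most $Cp_*$. Therefore
$$\mathbb P(\|(A+U)^{-1}\|>t,\ U\text{ atypical})\le Cp_*\Gamma^{-1/2}/t .\tag{21}$$

Take $s=0.95$ in the inequality $\mathbb E\|\Xi\|^s\le\int\theta^{2s}\,\mathbb E\|(J+Y)^{-1}\|^sq(dJ)$. By (7), $p_*\le C\Gamma^{1-3s/2}=C\Gamma^{-0.425}$.

This improves if $\Delta\ge\omega^2$. Then $\|(J+Y)^{-1}\|\le C/\Gamma$ unless $Y$ is atypical or $J$ is strong. Inserting (21) in the same inequality gives
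$$p_*\le C\Gamma^{1-1.925s}\le\Gamma^{-3/4}.\tag{22}$$

**The extended region.** Restrict the chain so that no edge is strong, no potential is atypical, and every $\|Y_k^{-1}\|\le\Gamma^{-1/4}$. Given the later sites, the conditions on $U_k$ hold with probability $1-o(1)$. Under the restriction, $\|Y_k\|\le\Delta':=\Delta+2\zeta\omega^2$.

Put $f_n=e$ and $f_{k-1}=J_k\gamma_kf_k=(1+J_kY_k^{-1})^{-1}J_kY_k^{-1}f_k$, so that $g_{0n}e=Y_0^{-1}f_0$. Then
$$|f_{k-1}|\ge(1-o(1))\,\frac{|J_kv_k|}{\Delta'}\,|f_k|,$$
where $v_k$ is the direction of $Y_k^{-1}f_k$, which does not depend on $J_k$. The factor multiplying $|f_k|$ is at most $1$, so it can only increase when raised to a power $s<1$. Integrating in the order $U_0,J_1,U_1,\dots$ and using (6), we find
$$\Lambda(\mu)\ge(1-o(1))\,\chi\omega^2/\Delta'.$$
This exceeds $1$ when $\Delta\le(\chi-\epsilon)\omega^2$.

**The localized region.** Let $\Delta\ge\Delta_0:=(\chi+\epsilon)\omega^2$, and take $s=1-(\log\Gamma)^{-2}$. Call a site *exceptional* if its potential is atypical or it touches a strong edge, and *ordinary* otherwise.

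Eliminate first the ordinary sites by Schur complements, and then the exceptional sites from right to left. This gives
$$g_{0n}=\hat\gamma_0J_1\hat\gamma_1\cdots J_n\hat\gamma_n .$$
At an ordinary site, $\hat\gamma_k$ is a diagonal block of the inverse of the chain matrix restricted to an interval of ordinary sites. So $\hat\gamma_k=(1+E_k)/(\omega^2-\lambda)$ with $\|E_k\|\le4\zeta$. At an exceptional site, $\hat\gamma_k=(A_k+U_k)^{-1}$, where $A_k$ does not depend on the potentials of the exceptional sites $i\le k$.

Fix the strong edges and the atypical sites, and expand the factors $1+E_k$. Cut each resulting product at every $E_k$ and at every exceptional site, and take norms. Integrate the exceptional potentials from left to right, and then the couplings. After extracting $\Delta_0^{-s}$ from each site, the contributions are as follows.

- A factor $E_k$ gives at most $(4\zeta)^s$.
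- An atypical site gives at most $C(\Delta_0\Gamma^{-5/4})^s/(1-s)=o(1)$, by (21) and (22).
- Any other exceptional site gives at most $\Gamma$, by (7). This is absorbed by the adjacent strong edge, whose contribution remains $o(1)$.
- An uncut product of $\ell$ couplings gives at most $d\,a_s^\ell$, where $a_s=\int|Je|^sq(dJ)$. This follows from invariance and $\|P\|^s\le\sum_i|Pe_i|^s$.

Summing over all choices,
$$\Phi_n(s)\le C_\Gamma\Big[a_s\Delta_0^{-s}\big(1+d(4\zeta)^s+o(1)\big)\Big]^n .$$
For our choice of $s$, $a_s\Delta_0^{-s}\to\chi/(\chi+\epsilon)$. Hence $\Lambda(\mu)<1$ when $\zeta$ is small and $\Gamma$ is large. Theorem 3 is proved.

## 7. Comparison with other approaches

The idea of locating a mobility edge through the stability of a real cavity solution is due to Abou-Chacra, Anderson and Thouless [6]. Related non-rigorous methods have been applied to the INM of liquids [12] and to sparse Laplacians [13].

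Aizenman and Warzel [7] proved a fractional moment criterion for scalar operators on a regular tree with an independent potential. Together with [14], their work ties the weak-disorder edge to the $\ell^1$ spectrum, and (6) is the analogue of that formula. The use of rare resonances, and the comparison of the imaginary part with its quantiles, come from [7]. Their criterion is expressed through the resolvent near the real axis, and it leaves the critical value undecided. Aggarwal and Lopatto [15] established mobility edges for that model at large degree.

The closest random matrix result is that of Aggarwal, Bordenave and Lopatto [16] on Lévy matrices. They also work on a Poisson tree and concatenate finite pieces. They prove delocalization where their explicit stability parameter exceeds $1$, and localization on the unbounded components of the set where it is less than $1$.

For matrix-valued operators, Shamis [17] obtained absolutely continuous spectrum from a Lyapunov exponent condition, with independent Gaussian potentials and without proving purity.

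These results do not apply to a Hessian, whose blocks are indefinite for $d\ge2$ and whose diagonal is fixed by the off-diagonal entries. Theorem 1 is also stronger in form. It uses only real solutions of (4), classifies every point of $\mathcal I$ including the critical ones, and gives pure spectral type on both sides. The inequality (16) replaces the second moment and large deviation estimates of earlier proofs. Lemma 5 settles the critical case. Conservation of force then decides the criterion at zero without any small parameter.

## 8. Conclusion

In the mean-field soft-sphere liquid, localization in the limiting operator is equivalent to the existence of a real cavity solution with $\Lambda\le1$. For $d\ge2$ there are localization edges on both sides of zero, and a positive fraction of all modes is unstable and extended at every temperature. The disappearance proposed in [3] therefore does not occur in this model.

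We have not shown that $\mathcal E$ is a single interval. Localization is proved for the limiting operator, and we give no rate for the decay of the inverse participation ratio with $N$. The results concern equilibrium configurations with independent pairs, and make no claim about saddles of the energy or about liquids with three-particle correlations.
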